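# BEYOND 3/4 FOR MAX SAT BY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Williamson obtained a $\frac34$-approximation algorithm for MAX SAT by rounding a linear program, and asked whether a stronger linear program can do better. We answer this question quantitatively. For instances with $n$ variables and for $3\le r\le n$, we round a relaxation with $n^{O(r)}$ additional constraints to within $\frac34+\Omega(\delta)$ of its value, where $\delta=\ln(r\ln n)/\ln n$. For $\delta\le\frac12$, this gain is optimal for the relaxation up to a factor $O(\ln(1/\delta))$. For $r=3$ the gain has order $\ln\ln n/\ln n$, and no polynomial-size relaxation with an instance-independent feasible region has a gain of larger order. For every $\varepsilon>0$ there is a $\gamma>0$ such that, for $r\ge n^{1-\gamma}$ and large $n$, the worst-case ratio of the relaxation is at least that of the semidefinite relaxation minus $\varepsilon$. Linear programs of subexponential size therefore reach a ratio above $\frac56$. Our polynomial-time guarantees remain below those known from semidefinite programming.

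**Key words.** Maximum satisfiability, approximation algorithm, randomized rounding, linear programming relaxations, integrality gap

**AMS subject classifications.** 68W25, 90C05, 90C27

## 1. Introduction

In the Maximum Satisfiability Problem (MAX SAT) we are given clauses $C_j$ with weights $w_j\ge0$ over boolean variables $x_1,\dots,x_n$. Each clause is a disjunction of literals, and we may assume that no variable occurs twice in it. The goal is a truth assignment that satisfies clauses of the largest possible total weight, denoted $Z^*_{IP}$. The *ratio* of a relaxation is the infimum, over all instances, of $Z^*_{IP}$ divided by the optimal value of the relaxation.

Johnson [13] gave a $\frac12$-approximation algorithm and Yannakakis [21] a $\frac34$-approximation algorithm. Goemans and Williamson [10] reached $\frac34$ by randomized rounding of a linear program whose ratio is exactly $\frac34$. They asked whether that program can be strengthened to give a better guarantee. Later progress came from semidefinite programming instead. It includes the guarantees .7584 [11], .7846 [1], .7968 [2] and, most recently, Deng's .833334 [8]. A guarantee of .8434 is conjectured in [2]. Brakensiek, Huang, Potechin and Zwick [3] rule out .8734, assuming the Unique Games Conjecture and P $\ne$ NP.

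For linear programs the known results are mostly negative. Lower bounds for MAX CUT in the Sherali–Adams hierarchy [9, 6] extend to all relaxations whose feasible region does not depend on the instance [5, 14]. They imply that, for each $\varepsilon>0$, a ratio of $\frac34+\varepsilon$ for MAX SAT requires size $\exp(n^{c})$ for some $c=c(\varepsilon)>0$. The closest positive results concern MAX CUT. O'Donnell and Schramm [16] showed that the hierarchy certifies good bounds on expanders. Hopkins, Schramm and Trevisan [12] showed that $n^{\delta}$ levels have ratio at least $\frac12+\varepsilon(\delta)$ on all graphs, for some $\varepsilon(\delta)>0$. We know of no corresponding result for MAX SAT.

This paper measures how much a stronger linear program gains over $\frac34$. We study a relaxation $(LP_r)$ that imposes constraints on every set of $r$ variables, and we allow arbitrary weights and clause lengths.

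- $(LP_3)$ gives a polynomial-time randomized algorithm with guarantee $\frac34+\frac{\ln\ln n}{50\ln n}$. The order of the gain is optimal among polynomial-size relaxations with an instance-independent feasible region.
- For $3\le r\le n$, $(LP_r)$ gives a gain of $\Omega(\delta)$, where $\delta=\ln(r\ln n)/\ln n$. For $\delta\le\frac12$ its gain is $O(\delta\ln(1/\delta))$.
- For $r\ge n^{1-\gamma}$ and large $n$, $(LP_r)$ matches the ratio of the semidefinite relaxation, up to an error that tends to zero with $\gamma$.
- A single instance-dependent inequality, found by Gaussian elimination, gives a deterministic polynomial-time guarantee of $\frac34+\frac1{600}$.

These are improvements within linear programming. They do not improve the best guarantee known for unrestricted polynomial-time algorithms.

Section 2 defines the relaxations and adds a correlated perturbation to the rounding of [10]. Sections 3 and 4 give two ways to choose the perturbation. Section 5 treats general $r$, and Section 6 proves the negative results. Section 7 contains some remarks and open questions.

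## 2. The Relaxations and a Perturbed Rounding

Encode a truth assignment by signs $\sigma_i$, with $+1$ for true, and put $\sigma_0=1$. For $r\ge2$, the program $(LP_r)$ has a symmetric matrix $X$ indexed by $0,\dots,n$. It also has a probability distribution $\mu_S$ on $\{\pm1\}^S$ for every set $S$ of at most $r$ variables. We extend $X$ to literals by letting negation change the sign, and we write $y_a=(1+X_{0a})/2$ for a literal $a$. Let $S_j$ be the set of variables of $C_j$.

$$
(LP_r)\qquad
\begin{array}{lll}
\text{Max} & \sum_j w_jz_j\\[2pt]
\text{subject to:} & 0\le z_j\le1,\quad z_j\le\sum_{a\in C_j}y_a & \text{for all } j,\\[2pt]
& z_j=\Pr_{\mu_{S_j}}[C_j\text{ is satisfied}] & \text{if }|S_j|\le r,\\[2pt]
& X_{ik}=\mathrm E_{\mu_S}[\sigma_i\sigma_k] & \text{for }|S|\le r,\ i,k\in S\cup\{0\}.
\end{array}
$$

The first line of constraints is the program of [10]. The distributions need agree only on pairs, so $(LP_r)$ is no stronger than the Sherali–Adams relaxation [19] on $r$-sets. Denote its optimal value by $Z_r^*$. Every truth assignment gives a feasible solution, so $Z^*_r\ge Z^*_{IP}$.

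Small correlations can always be realized. If $|Y_{ik}|\le1/\binom{|S|+1}2$ for all $i<k$ in $S\cup\{0\}$, then

$$\mu(\sigma)=2^{-|S|}\Big(1+\sum_{i<k}Y_{ik}\sigma_i\sigma_k\Big)\tag{1}$$

is a distribution with $\mathrm E_\mu[\sigma_i\sigma_k]=Y_{ik}$.

Our algorithms start from the rounding function $\frac15+\frac35y$, a member of the linear family in [10, Theorem 5.3]. Call a random vector $\xi\in[-1,1]^n$ a *perturbation* if $\xi$ and $-\xi$ have the same distribution. We draw $\xi$ and then set each $x_i$ true, independently, with probability

$$p_i=\tfrac15+\tfrac35y_i+\tfrac1{10}\xi_i.\tag{2}$$

With $\xi_{\bar x_i}=-\xi_i$, the same formula holds for every literal.

For a two-literal clause $C_j=a\vee b$, let $d_j=(1+X_{ab})/2$. This is the probability under $\mu_{S_j}$ that $a$ and $b$ have the same value.

**Lemma 2.1.** *Apply (2) to a feasible solution of $(LP_r)$, with any perturbation. A clause $C_j$ whose length is not two is satisfied with probability at least $.766\,z_j$. A clause $C_j=a\vee b$ is satisfied with probability at least*

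$$\tfrac34z_j+\tfrac1{100}\big(21d_j-\mathrm E[\xi_a\xi_b]\big).$$

*Proof.* Put $q_a=.8-.6y_a$. A clause of length $k$ fails with probability $\mathrm E\prod_a(q_a-\xi_a/10)$. In the expansion of this product, odd moments of $\xi$ vanish and even moments are at most 1. The failure probability is thus at most $\frac12\prod_a(q_a+.1)+\frac12\prod_a(q_a-.1)$. By the arithmetic/geometric mean inequality and $\sum_ay_a\ge z_j$, this is at most $h_k(z_j)$, where

$$h_k(z)=\tfrac12(.9-.6z/k)^k+\tfrac12(.7-.6z/k)^k.$$

The function $h_k$ is convex on $[0,1]$ and $h_k(0)\le1$, so $1-h_k(z)\ge(1-h_k(1))z$. We have $h_1(1)=.2$ and $h_3(1)=.234$. For $k\ge4$,

$$h_k(1)\le\tfrac12\big(.9^4e^{-2/3}+.7^4e^{-6/7}\big)<.22 .$$

This proves the first claim.

For $C_j=a\vee b$, let $u$ and $v$ be the probabilities under $\mu_{S_j}$ that both literals are true and that both are false. Then $y_a+y_b=1+u-v$, $z_j=1-v$ and $d_j=u+v$. Since $(u-v)^2\le u+v$,

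$$1-q_aq_b\ge1-\big(\tfrac12-.3(u-v)\big)^2\ge\tfrac34(1-v)+.21u+.36v.$$

The clause is satisfied with probability $1-q_aq_b-\mathrm E[\xi_a\xi_b]/100$, which gives the second claim. ∎

To beat $\frac34$, it therefore suffices to make $\xi_a$ and $\xi_b$ negatively correlated when $d_j$ is small.

## 3. A $\left(\frac34+\Omega\left(\frac{\ln\ln n}{\ln n}\right)\right)$-Approximation Algorithm

Take a feasible solution of $(LP_3)$. For literals $a,b$, let $d(a,b)=(1-X_{ab})/2$, the local probability that they differ. Any three variables have a joint distribution, so $d$ satisfies the triangle inequality. So does $D(i,k)=\min\{d(x_i,x_k),d(x_i,\bar x_k)\}$.

We cluster the variables by the method of Calinescu, Karloff and Rabani [4]. Choose a radius $\rho$ uniformly from $[\frac15,\frac25]$, a uniformly random order of the variables, and independent uniform signs $\tau_1,\dots,\tau_n$. Let $c(i)$ be the first variable $c$ in the order with $D(i,c)\le\rho$. Apply (2) with

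$$\xi_i=\tau_{c(i)}\operatorname{sign}(X_{i,c(i)}).$$

**Theorem 3.1.** *For $n\ge3$, this algorithm satisfies every clause $C_j$ with probability at least*

$$\Big(\frac34+\frac{\ln\ln n}{50\ln n}\Big)z_j .$$

*Proof.* Write $\ell=\ln n$, and note that $0<(\ln\ell)/\ell\le1/e$. By Lemma 2.1, it suffices to show for each clause $C_j=a\vee b$ that

$$21d_j-\mathrm E[\xi_a\xi_b]\ge2(\ln\ell)/\ell.\tag{3}$$

If $d_j\ge\frac1{10}$, the left side is at least 1.1. Assume then that $d_j<\frac1{10}$. Let $i$ and $k$ be the variables of $a$ and $b$, so that $D(i,k)=d(a,\bar b)=d_j$.

Suppose $c(i)=c(k)$. One literal of this common center is within distance $\frac25$ of $a$, and hence within distance less than $\frac12$ of $\bar b$. It follows that $\xi_a=\xi_{\bar b}$. If the centers differ, $\xi_a\xi_b$ has conditional mean zero. Thus $-\mathrm E[\xi_a\xi_b]=\Pr[c(i)=c(k)]$.

We estimate this probability as Mendel and Naor do [15]. Let $N(t)$ be the number of variables within $D$-distance $t$ of $i$. The centers coincide if the first variable within distance $\rho+d_j$ of $i$ lies within distance $\rho-d_j$. By Jensen's inequality,

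$$\Pr[c(i)=c(k)]\ge\mathrm E\,\frac{N(\rho-d_j)}{N(\rho+d_j)}\ge\exp\Big(-5\int_{1/5}^{2/5}\ln\frac{N(t+d_j)}{N(t-d_j)}\,dt\Big).$$

The integral telescopes, and $1\le N\le n$, so it is at most $2d_j\ell$.

With $u=10d_j\ell$, the left side of (3) is therefore at least $2u/\ell+e^{-u}$. The minimum of this expression over real $u$ is $(2/\ell)(1+\ln(\ell/2))$, which exceeds $2(\ln\ell)/\ell$. ∎

## 4. A Constant Gain from One Inequality

Our second perturbation depends only on the instance. Let $W$ be the total weight of the two-literal clauses $C_j=a_j\vee b_j$. Sums over $j$ in this section, other than $Z$ below, run over these clauses. If $W=0$, Lemma 2.1 already gives the guarantee .766, so we assume $W>0$.

Define a symmetric matrix $A$ and a probability vector $\pi$ by

$$\xi^TA\xi=-\frac1W\sum_jw_j\xi_{a_j}\xi_{b_j},\qquad\pi_i=\frac1{2W}\sum_{j:\,i\in S_j}w_j .$$

Then $\sum_k|A_{ik}|\le\pi_i$. Let $\Pi=\operatorname{diag}(\pi)$.

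The next lemma fixes variables until those that remain satisfy an eigenvalue bound. This strategy comes from Trevisan's MAX CUT algorithm [20], which was adapted to balanced MAX 2SAT in [17]. We use a walk in the cube in place of threshold cuts.

**Lemma 4.1.** *In polynomial time one can find $\xi\in[-1,1]^n$ with the following properties, where $U=\{i:|\xi_i|<1\}$ and $\phi=\sum_{i\notin U}\pi_i$:*

1. *$\xi^TA\xi\ge\phi/2$;*
2. *$h^TAh\le\frac12h^T\Pi h$ for every vector $h$ supported on $U$.*

*Proof.* Let $Q=A-\frac12\Pi$ and start from $\xi=0$. Symmetric Gaussian elimination either verifies property 2 or returns a vector $h$ supported on $U$ with $h^TQh>0$. In the second case, choose the sign of $h$ so that $\xi^TQh\ge0$. Move $\xi$ in direction $h$ until a new coordinate reaches $\pm1$, and repeat.

There are at most $n$ moves. Each direction is computed from a principal submatrix of $Q$, so all numbers have polynomial length. No move decreases $\xi^TQ\xi$. At the end, therefore, $\xi^TA\xi\ge\frac12\xi^T\Pi\xi\ge\phi/2$. ∎

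We use $\pm\xi$, with a uniform sign, as the perturbation. Consider a feasible solution of $(LP_r)$ with objective value $Z$, and put $\bar d=\sum_jw_jd_j/W$. Let $\hat W$ be the expected weight obtained by (2). Lemma 2.1, property 1 and $z_j\le1$ give

$$\hat W\ge\Big(\frac34+\min\Big\{.016,\ \frac{21\bar d+\phi/2}{100}\Big\}\Big)Z.\tag{4}$$

An assignment of at least this weight can be found deterministically, by trying both signs and applying the method of conditional probabilities.

It remains to prevent $\bar d$ and $\phi$ from both being small. Let $A_U$ be $A$ with the rows and columns outside $U$ set to zero, and write $\langle B,X\rangle=\sum_{i,k}B_{ik}X_{ik}$. The two-literal clauses not contained in $U$ have weight at most $2\phi W$. Hence

$$\langle A_U,X\rangle=\frac1W\sum_{j:\,S_j\subseteq U}w_j(1-2d_j)\ge1-2\phi-2\bar d.\tag{5}$$

**Theorem 4.2.** *The program $(LP_2)$ with the added inequality $\langle A_U,X\rangle\le\frac12(1-\phi)$ is a relaxation of the given instance. Solving and rounding it is a deterministic $\left(\frac34+\frac1{600}\right)$-approximation algorithm.*

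*Proof.* Every truth assignment $\sigma$ satisfies the inequality, by property 2 applied to the restriction of $\sigma$ to $U$. Together with (5), the inequality gives $2\bar d+\frac32\phi\ge\frac12$. So $21\bar d+\phi/2\ge\frac16$, and (4) applies. ∎

## 5. A Hierarchy of Guarantees

We now return to $(LP_r)$ with no added inequality. As $r$ grows, its constraints imply increasingly accurate versions of all eigenvalue bounds.

For comparison, let $(SDP_k)$ be $(LP_k)$ with the added constraint $X\succeq0$, and let $Z^*_{SDP_k}$ be its optimal value. Let $\alpha^*$ be the infimum of $Z^*_{IP}/Z^*_{SDP_k}$ over all $k\ge3$ and all instances with at most $k$ literals per clause.

**Theorem 5.1.** *Let $3\le r\le n$ and $\delta=\ln(r\ln n)/\ln n$. A feasible solution of $(LP_r)$ of value $Z$ can be rounded in randomized polynomial time to an assignment of expected weight at least*

$$\Big(\frac34+\frac\delta{6000}\Big)Z.$$

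**Theorem 5.2.** *Suppose every clause has at most $k$ literals, where $k\ge3$, and $\max(k,5)\le r\le n$. Then*

$$Z^*_r\le\Big(1+4\binom{k+1}2\frac{\ln\big(4(n+1)/(r-1)\big)}{\ln(r-1)}\Big)Z^*_{SDP_k}.$$

**Theorem 5.3.** *For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ such that, if $n\ge n_0$ and $n^{1-\gamma}\le r\le n$, every MAX SAT instance on $n$ variables satisfies*

$$Z^*_{IP}\ge(\alpha^*-\varepsilon)Z^*_r.$$

Three remarks explain the scope of these theorems.

1. For any fixed $0<c<1$, Theorem 5.1 gives a constant gain of order $c$ from a linear program of size $\exp(O(n^c\ln n))$, apart from the clause constraints.

2. The program $(SDP_k)$ implies all valid linear inequalities on three variables or on the variables of one clause. These include the spanning-tree inequalities of Deng's relaxation. His rounding satisfies each clause with probability at least $.833334\,z_j$ [8, Theorem 1.2], so $\alpha^*>\frac56$. Any better rounding of $(SDP_k)$ carries over in the same way.

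3. The program $(SDP_k)$ is at least as strong as Raghavendra's basic semidefinite relaxation [18]. By his theorem, no polynomial-time algorithm for MAX SAT has a guarantee above $\alpha^*$, assuming the Unique Games Conjecture and P $\ne$ NP.

All three proofs rest on the following lemma. The idea of its first half, applying local positivity to the endpoints of random walks, is due to O'Donnell and Schramm [16] and is also used in [12]. The factor $1+N/(r-1)$ in the second half is what allows a vanishing loss when $r=N^{1-o(1)}$.

**Lemma 5.4.** *Let $r\ge2$. Let $X$ be a symmetric $N\times N$ matrix with unit diagonal whose principal submatrices of order at most $r$ are positive semidefinite. Let $\pi$ be a positive probability vector and $\Pi=\operatorname{diag}(\pi)$. Let $B$ be symmetric, with*

$$\sum_k|B_{ik}|\le\pi_i\ \text{ for all } i,\qquad0\preceq B\preceq\lambda\Pi,\qquad\theta:=\langle B,X\rangle\ge0.$$

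*Then, for every $t\in\{1,2,4,8,\dots\}$,*

$$\theta^t\le\Big(1+\frac N{r-1}\Big)\lambda^t+\frac{4t}{r-1}.$$

*Proof.* Put $s=r-1$. We first show that every vector $h$ satisfies

$$h^TXh\ge-\|h\|_1^2/s.\tag{6}$$

Assume $\|h\|_1=1$. Draw $r$ indices independently with probabilities $|h_i|$, and let $g$ be the sum of the corresponding vectors $\operatorname{sign}(h_i)e_i$. Then $g$ has at most $r$ nonzero entries, so $0\le\mathrm E[g^TXg]=r+r(r-1)h^TXh$. This is (6).

Let $T=\Pi^{-1}B$ and $m_t=\langle\Pi T^t,X\rangle$. Since $|X_{ik}|\le1$, we have $m_1=\theta\le1$. The rows $g_i$ of $T^t$ satisfy $\|g_i\|_1\le1$. Since $\Pi T^t$ is symmetric, $\sum_i\pi_ig_ig_i^T=\Pi T^{2t}$. Apply (6) to $g_i-\theta^te_i$ and average with weights $\pi_i$. This gives

$$m_{2t}-2\theta^tm_t+\theta^{2t}\ge-4/s.$$

By induction over powers of two,

$$m_t\ge\theta^t-4(t-1)/s.\tag{7}$$

For an upper bound, put $\tilde B=\Pi^{-1/2}B\Pi^{-1/2}$ and $\tilde X=\Pi^{1/2}X\Pi^{1/2}$. The Cauchy–Schwarz inequality gives $\|\Pi^{1/2}v\|_1\le\|v\|_2$, so (6) implies $\tilde X+I/s\succeq0$. This matrix has trace $1+N/s$. Since $0\preceq\tilde B^t\preceq\lambda^tI$,

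$$m_t=\langle\tilde B^t,\tilde X\rangle\le\langle\tilde B^t,\tilde X+I/s\rangle\le\lambda^t(1+N/s).$$

Combining this with (7) proves the lemma. ∎

The matrix $X$ of any feasible solution of $(LP_r)$ meets the hypothesis, and so do its principal submatrices. In the applications below we discard the indices with $\pi_i=0$.

*Proof of Theorem 5.1.* Suppose first that $r<(35\ln n)^2$. Then $\ln(r\ln n)\le7.2+3\ln\ln n\le80\ln\ln n$, because $\ln\ln n>.094$. Theorem 3.1 therefore gives a gain of at least $\delta/4000$.

Now suppose that $r\ge(35\ln n)^2$. We use the rounding and notation of Section 4, and may assume $W>0$. Let $B=\frac12(\Pi+A_U)$. Its absolute row sums are at most $\pi_i$. Diagonal dominance and property 2 give $0\preceq B\preceq\frac34\Pi$. The number $\theta=\langle B,X\rangle$ is nonnegative, and (5) gives $\theta\ge1-\phi-\bar d$.

Apply Lemma 5.4 with the power of two $t$ in $[4\ln n,8\ln n)$. Since $(3/4)^t\le1/n$,

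$$\theta^t\le\frac{2+32\ln n}{r-1}\le\frac1{\sqrt r}.$$

Consequently

$$\phi+\bar d\ge1-\exp\Big(-\frac{\ln r}{16\ln n}\Big)\ge\frac{\ln r}{17\ln n}.$$

By (4), the gain is at least $\ln r/(3400\ln n)$. In this case $\ln(r\ln n)\le\frac32\ln r$, so the gain is at least $\delta/5100$. ∎

*Proof of Theorem 5.2.* Put $s=r-1$ and $\beta=4\ln(4(n+1)/s)/\ln s$, and write $\|M\|_1=\sum_{i,l}|M_{il}|$. Let $X$ come from an optimal solution of $(LP_r)$. We claim that

$$\langle M,X\rangle\ge-\beta\|M\|_1\qquad\text{for every }M\succeq0.\tag{8}$$

Scale $M$ so that $\|M\|_1=1$, and suppose $\langle M,X\rangle=-\eta<0$. Then $\eta\le1$. Let $\pi_i=\sum_l|M_{il}|$ and $B=\frac12(\Pi-M)$. Diagonal dominance and $M\succeq0$ give $0\preceq B\preceq\frac12\Pi$, and $\langle B,X\rangle=(1+\eta)/2$.

Let $t$ be the largest power of two with $4^t\le s$. Then $t>\frac14\log_2s$ and $4t2^t\le2s$. Multiplying the bound of Lemma 5.4 by $2^t$ gives

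$$2^{\eta t}\le(1+\eta)^t\le3+\frac{n+1}s\le\frac{4(n+1)}s.$$

Thus $\eta\le\beta$, which proves (8).

The uniform distributions give a feasible solution of $(LP_k)$ whose matrix is $I\succ0$. Strong Lagrangian duality therefore applies to the semidefinite constraint of $(SDP_k)$. It yields $M\succeq0$ such that every feasible solution $(X',z')$ of $(LP_k)$ satisfies

$$\sum_jw_jz'_j+\langle M,X'\rangle\le Z^*_{SDP_k}.\tag{9}$$

Let $K=\binom{k+1}2$. By (1), $(LP_k)$ has a feasible solution with $X'_{il}=\operatorname{sign}(M_{il})/K$ for all $i\ne l$. Its objective value is nonnegative, so (9) gives $\|M\|_1\le KZ^*_{SDP_k}$.

Finally, the optimal solution of $(LP_r)$ restricts to a feasible solution of $(LP_k)$ with the same value. By (9) and (8),

$$Z^*_r\le Z^*_{SDP_k}+\beta\|M\|_1\le(1+K\beta)Z^*_{SDP_k}.\qquad∎$$

*Proof of Theorem 5.3.* We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/2$, choose $k\ge3$ with $(1-\eta)^k\le\eta$, and let $\gamma=\eta/\big(5\binom{k+1}2\big)$. For large $n$ and $r\ge n^{1-\gamma}$, the factor in Theorem 5.2 is at most $1+\eta$.

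Write $Z^*_r=Z'+Z''$, where $Z'$ is the contribution of the clauses with at most $k$ literals. By Theorem 5.2, applied to these clauses alone, some assignment satisfies weight at least $\alpha^*Z'/(1+\eta)$ among them.

Flip each variable of this assignment independently with probability $\eta$. A satisfied clause stays satisfied with probability at least $1-\eta$. A clause with more than $k$ literals fails with probability at most $(1-\eta)^k\le\eta$. Therefore

$$Z^*_{IP}\ge(1-\eta)\Big(\frac{\alpha^*Z'}{1+\eta}+Z''\Big)\ge(\alpha^*-2\eta)Z^*_r.\qquad∎$$

## 6. Limits of Linear Programming

Call a solution of $(LP_r)$ *fully consistent* if $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. These are the Sherali–Adams solutions. In this section each clause has two literals, and the weights are equal and sum to 1.

An *instance-independent relaxation* of MAX 2SAT on $n$ variables is defined as in [5, 14]. It consists of one polytope, a point of the polytope for each assignment, and a linear objective for each instance. At the point of an assignment, the objective must equal the weight that the assignment satisfies. The *size* is the number of inequalities defining the polytope. On MAX 2SAT, $(LP_r)$ is such a relaxation once the $z_j$ are eliminated.

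**Theorem 6.1.** *There is a constant $C$ such that the following holds for all large $n$. If $3\le r\le n$ and $\delta=\ln(r\ln n)/\ln n\le\frac12$, then the ratio of $(LP_r)$ on $n$ variables is at most $\frac34+C\delta\ln(1/\delta)$.*

**Theorem 6.2.** *For every $a>0$ there is a constant $C_a$ such that, for all large $n$, every instance-independent relaxation of MAX 2SAT on $n$ variables of size at most $n^a$ has ratio at most*

$$\frac34+C_a\frac{\ln\ln n}{\ln n}.$$

Theorem 6.2 matches Theorem 3.1, and Theorem 4.2 shows that its restriction on the feasible region cannot be dropped. Like the lower bounds of [9, 6], both proofs use sparse random graphs.

**Lemma 6.3.** *Let $n$ be large, let $4\le\Delta\le\ln^2n$, and put $L=\lfloor\ln n/(5\ln\Delta)\rfloor$. There is a graph $G$ on $n$ vertices, with at least one edge and with girth greater than $2L+1$, in which every cut contains at most a fraction $\frac12+5/\sqrt\Delta$ of the edges.*

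*Proof.* Include each edge independently with probability $\Delta/n$. By Bernstein's inequality, a fixed cut has more than $\Delta n/4+n\sqrt\Delta$ edges with probability at most $e^{-n}$. With high probability, then, no cut does.

The expected number of cycles of length at most $2L+1$ is at most $\Delta^{2L+1}\le\sqrt n$. With high probability, at least $\Delta n/2-n$ edges remain after we delete one edge from each such cycle. Finally, $(\Delta/4+\sqrt\Delta)/(\Delta/2-1)\le\frac12+5/\sqrt\Delta$. ∎

For each edge $uv$ of $G$, take the clauses $x_u\vee x_v$ and $\bar x_u\vee\bar x_v$. This instance has

$$Z^*_{IP}\le\frac34+\frac5{2\sqrt\Delta}.\tag{10}$$

A solution of $(LP_r)$ has value equal to the average of $(3-X_{uv})/4$ over the edges.

*Proof of Theorem 6.1.* We follow the percolation and correction method of Charikar, Makarychev and Makarychev [7]. Take $\Delta=\delta^{-2}$, which lies in $[4,\ln^2n]$, and define $\theta$ by $\theta^L=(rL)^{-8}$. For vertices $u\ne v$ at distance $t$, put $K_{uv}=(-\theta)^t$ if $t\le L$, and $K_{uv}=0$ otherwise. We show that $X_{uv}=(1-1/L)K_{uv}$ and $X_{0u}=0$ extend to a feasible solution.

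Fix $S$ with $|S|\le r$. Let $H$ consist of $S$ and all paths of length at most $L$ between vertices of $S$. By the girth bound, such a path is determined by its ends, so $H$ has at most $r^2L$ vertices.

Keep each edge of $H$ independently with probability $\theta$. The probability that some path of length $L$ is kept is at most $\eta=(r^2L)^2\theta^L$. If this happens, assign independent uniform signs to the vertices. Otherwise the components are trees, and we give each tree an independent uniformly random proper coloring by $\pm1$.

In the second case, two vertices of $S$ are connected exactly when they are within distance $L$ and their shortest path is kept. The signs therefore have mean zero and correlations $K'_{uv}$ with $|K'_{uv}-K_{uv}|\le2\eta$.

The numbers $Y_{uv}=(L-1)(K_{uv}-K'_{uv})$ satisfy $|Y_{uv}|\le2\eta L\le1/r^2$. So (1), with $Y_{0u}=0$, realizes them. Mix the percolation distribution and this one with weights $1-1/L$ and $1/L$. The mixture has exactly the correlations $X_{uv}$, and we take it as $\mu_S$.

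On each edge, $-X_{uv}\ge1-9\ln(rL)/L=1-O(\delta\ln\Delta)$. Comparison with (10) finishes the proof. ∎

For Theorem 6.2 we need full consistency, and we must avoid the factor $\ln L$ in the last estimate. Replacing exponential decay by a polynomial cutoff achieves both.

**Lemma 6.4.** *The instance built from $G$ has a fully consistent solution of $(LP_r)$ of value at least $1-r/L$.*

*Proof.* For a nonempty vertex set $T$, let $t(T)$ be the least number of edges in a connected subgraph containing $T$, or $\infty$ if there is none. Put

$$\psi(t)=\max(0,1-t/L)^r,\qquad q(T)=\psi(t(T)).$$

For $|S|\le r$ and nonempty $R\subseteq S$, define

$$\Lambda_S(R)=\sum_{R\subseteq T\subseteq S}(-1)^{|T\setminus R|}q(T).$$

We first show that $\Lambda_S(R)\ge0$. Fix $v\in R$. The ball of radius $L$ around $v$ induces a tree. If a set $T\ni v$ is not contained in the ball, then $q(T)=0$. If it is, then $q(T)=\psi(|\bigcup_{u\in T}P_u|)$, where $P_u$ is the edge set of the tree path from $v$ to $u$. We may thus assume that $R$ lies in the ball.

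Let $V$ be the set of vertices of $S\setminus R$ in the ball. For $a\in[0,1]^V$, with $a_u=1$ for $u\in R$, put

$$F(a)=\sum_e\Big(1-\prod_{u\in R\cup V:\ e\in P_u}(1-a_u)\Big).$$

At a corner of the cube, $F$ counts the edges in the corresponding union of paths. Hence

$$\Lambda_S(R)=(-1)^{|V|}\int_{[0,1]^V}\partial_V(\psi\circ F)\,da,$$

where $\partial_V$ differentiates once in each coordinate. This is legitimate because $|V|\le r-1$ and $\psi$ has $r-1$ continuous derivatives.

By the chain rule, the integrand is the sum of $\psi^{(m)}(F)\prod_{i}\partial_{V_i}F$ over the partitions of $V$ into nonempty sets $V_1,\dots,V_m$. We have $(-1)^m\psi^{(m)}\ge0$ and $(-1)^{|V_i|-1}\partial_{V_i}F\ge0$. Every nonzero term thus has sign $(-1)^{|V|}$, and $\Lambda_S(R)\ge0$.

Möbius inversion gives, for nonempty $T\subseteq S$,

$$\sum_{T\subseteq R\subseteq S}\Lambda_S(R)=q(T).\tag{11}$$

In particular, $\Lambda_S(R)>0$ implies that $R$ lies in a tree with fewer than $L$ edges. Paths in this tree are shortest paths of $G$. So $R$ has exactly two *alternating* assignments, in which two vertices agree if and only if their distance is even.

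To sample from $\mu_S$, draw sets $R_1,R_2,\dots$ independently with probabilities proportional to $\Lambda_S$. Give each set an independent uniformly random alternating assignment. Each vertex takes its value from the first set that contains it. Such a set exists almost surely, since $q(\{v\})=1$.

For $S'\subseteq S$, equation (11) shows that the nonempty sets among the $R_i\cap S'$ are independent draws proportional to $\Lambda_{S'}$. Their assignments are again uniform and alternating. The distributions $\mu_S$ are therefore fully consistent.

For an edge $uv$, the first set that meets $\{u,v\}$ contains both ends with probability

$$\frac{\psi(1)}{2-\psi(1)}\ge2\psi(1)-1\ge1-\frac{2r}L.$$

In that event both clauses of the edge are satisfied, and otherwise at least one is. ∎

*Proof of Theorem 6.2.* We use the theorem of Kothari, Meka and Raghavendra [14, Theorem 1.2], which for MAX 2SAT gives the following. There are constants $h,H>0$ such that, for sufficiently large $r$ and $m$, if some instance on $m$ variables has optimum at most $s$ and a fully consistent solution of $(LP_r)$ of value greater than $c$, then every instance-independent relaxation on $m^H$ variables of size at most $m^{hr}$ has value at least $c-1/m$ on some instance with optimum at most $s$.

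Take $m=\lfloor n^{1/H}\rfloor$, and choose a large constant $r=r(a)$ such that $m^{hr}\ge n^a$ for large $n$. A relaxation on $n$ variables gives one of the same size on fewer variables, by leaving the extra variables unused.

Apply Lemmas 6.3 and 6.4 on $m$ vertices with $\Delta=\ln^2m$. By (10) we may take

$$s=\frac34+\frac5{2\ln m},\qquad c=1-\frac{2r}L=1-O\Big(\frac{r\ln\ln m}{\ln m}\Big).$$

The ratio is at most $s/(c-1/m)$, and $\ln m=\Theta(\ln n)$. ∎

## 7. Concluding Remarks

Theorems 3.1 and 6.2 show that the best gain over $\frac34$ at polynomial size has order $\ln\ln n/\ln n$, for relaxations that are instance-independent on MAX 2SAT. For larger programs two gaps remain. Theorems 5.1 and 6.1 differ by a factor $\ln(1/\delta)$. Moreover, Theorem 6.1 concerns only $(LP_r)$, and we do not know whether full consistency gives a gain of larger order when $r$ grows with $n$.

The proof of Theorem 5.2 uses only that the objective is a nonnegative linear function of distributions on at most $k$ variables. It therefore applies to every boolean constraint satisfaction problem of bounded arity. For MAX CUT, together with the rounding of [11], it gives linear programs of size $\exp(n^{1-\gamma})$ with ratio at least .878, for some $\gamma>0$ and all large $n$.

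Theorem 5.3 bounds the value of the linear program by comparing it with a semidefinite program. It would be interesting to attain the ratio $\alpha^*-\varepsilon$ by rounding the local distributions directly.
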